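\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{thmtools}
\usepackage{thm-restate}

\newtheorem{claim}{Claim}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\R}{\mathbb R}
\newcommand{\bits}{\{0,1\}}

\title{\Large\textbf{Enforcing Acyclicity with 2-Body Interactions Takes $\Theta(n^2)$ Ancilla Qubits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the number of ancilla bits that a quadratic pseudo-Boolean function of the arcs of a digraph needs in order to penalize exactly the digraphs with a directed cycle. The standard mapping of Bayesian network structure learning to quantum annealing uses one ancilla for each pair of the $n$ vertices, although a topological order can be written down in $\mathcal O(n\log n)$ bits. We prove that $\Omega(n^2)$ ancillas are necessary, even with arbitrary connectivity and arbitrary real coefficients. To do so, we use the Borsuk--Ulam theorem to show that a 2-local Hamiltonian needs $\Omega(N)$ further bits just to read a chosen one of $N$ data bits. If each vertex has at most $m\ge2$ parents, the number of ancillas needed is $nm$ up to polylogarithmic factors. With 3-body interactions, $\mathcal O(n^{7/4})$ ancillas suffice for all digraphs.
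\end{abstract}

\section{Introduction}
\label{sec:intro}

To learn the structure of a Bayesian network is to optimize a score over directed acyclic graphs (DAGs). A quantum annealer minimizes a quadratic function of unconstrained bits, i.e.\ it addresses \textsc{Quadratic Unconstrained Binary Optimization} (\textsc{QUBO}), so acyclicity has to be imposed by a penalty. O'Gorman, Perdomo-Ortiz, Babbush, Aspuru-Guzik, and Smelyanskiy \cite{ogorman} represent a digraph on $n$ vertices by $n(n-1)$ ``arc bits'' and build such a penalty from $\binom n2$ ancillary ``order bits'', which record the relative position of each pair of vertices in a topological order. Later formulations retain this device \cite{shikuri,soloviev}. The alternative of giving each vertex a height in one-hot form \cite{lucas} also takes at least quadratically many bits.

Here, we ask whether so many ancillas are necessary. The order bits look very redundant, since they carry only $\log n!$ bits of information. In an integer program one can write the position of each vertex in binary and check the arcs by linear inequalities \cite{mtz}, at a cost of $\mathcal O(n\log n)$ extra bits. A \textsc{QUBO} penalty may moreover couple the arc bits directly to one another, and its coefficients may have unlimited precision.

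We show that none of this saves more than a constant factor: \emph{every quadratic penalty for acyclicity has $\Omega(n^2)$ ancilla bits}. The reason is that adding two arcs to a suitable DAG closes a cycle exactly when a chosen third arc is present, so the penalty must be able to read any one of $\Omega(n^2)$ bits on request. Our main technical result is that reading one of $N$ bits in this way takes $\Omega(N)$ further bits, although the request itself can be specified with $\log N$.

We also show where the obstruction ends. For DAGs with at most $m\ge2$ parents per vertex, $\Omega(nm)$ ancillas are necessary and $nm(\log n)^{\mathcal O(1)}$ suffice. For fixed $m$, the number lies between $\Omega(n\log n/\log\log n)$ and $\mathcal O(n\log^2n)$. If 3-body interactions are available, $\mathcal O(n^{7/4})$ ancillas suffice with no limit on the parents.

We know of no earlier lower bound on the number of ancillas for acyclicity. Anthony et al.\ \cite{anthony} give tight bounds for quadratizing generic functions, by a dimension count that does not apply to a single given constraint. Aggarwal et al.\ \cite{abgs} use additive combinatorics to show that natural encodings of 3-\textsc{SAT} by Euclidean closest vectors need linearly many extra variables. The closest work is that of Friedl et al.\ \cite{friedl}, who prove linear lower bounds for switch and comparison gates in the same model as ours. Their method is a fooling-set argument on pairs of valid assignments. For acyclicity it cannot give more than $2\log n!$, because two pairs of DAGs with the same pair of topological orders do not fool each other.

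Our proof draws on several known ideas. The Borsuk--Ulam theorem has been used to bound the dimension of orthogonal representations of Kneser graphs \cite{haviv,am}, to count facets of symmetric polytopes \cite{bl}, and to rule out projections that keep all vertices of a polytope \cite{rs}. Claim~\ref{claim:isotropic} adapts the first use, and Claim~\ref{claim:moves} is in the spirit of the other two. Claim~\ref{claim:monotone} applies Topkis's monotonicity argument \cite{topkis} to a lattice of orthogonal pairs of subspaces like that of \cite{hh}. The principle that a linear map with one large fiber on the cube takes few values there comes from work on subset sums \cite{akkn,jss}. Claim~\ref{claim:counting} follows Chow's argument for threshold functions \cite{chow}, and our constructions use sorting networks as in \cite{friedl}.

In Section~\ref{sec:background}, we define penalty Hamiltonians and state the results that we quote. In Section~\ref{sec:reading}, we develop the lower bound for reading one bit. In Section~\ref{sec:counts}, we apply it to acyclicity and give the constructions. In Section~\ref{sec:conclusion}, we discuss the scope of the bounds. All proofs are in the Appendix.

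\section{Background}
\label{sec:background}

Logarithms are to base two, and $[N]\equiv\{1,\dots,N\}$. For $S\subseteq[N]$, we identify $\bits^S$ and $\R^S$ with the corresponding sets of vectors in $\R^N$ that vanish outside $S$.

\subsection{Penalty Hamiltonians}
\label{sec:penalties}

As in \cite{ogorman}, the arc bits $d=(d_{ij})_{i\ne j}$ encode the digraph $G(d)$ on $[n]$ that has the arc $i\to j$ when $d_{ij}=1$. A \emph{penalty} for a class of digraphs is a real polynomial $H(d,y)$, with ancilla bits $y\in\bits^a$, that is nonnegative on all bit strings and satisfies
\begin{equation}
\min_yH(d,y)=0\iff G(d)\text{ is in the class}.
\end{equation}
Let $a(n,m)$ be the least number of ancillas in a quadratic penalty for the DAGs on $[n]$ of in-degree at most $m$. Let $a(n)\equiv a(n,n-1)$ be the number for all DAGs. With unit weights, the penalty of \cite{ogorman} is
\begin{equation}
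\label{eq:hcycle}
H_{\text{cycle}}(d,r)=\sum_{i<j}\big[d_{ji}r_{ij}+d_{ij}(1-r_{ij})\big]
+\sum_{i<j<k}\big[r_{ik}+r_{ij}r_{jk}-r_{ij}r_{ik}-r_{jk}r_{ik}\big].
\end{equation}
The first sum counts the arcs that disagree with the tournament $r$, and the second counts the directed triangles of $r$. Hence $a(n)\le\binom n2$.

Our constructions use two standard devices. A linear equation among bits is enforced by adding its square. A Boolean circuit of NOT gates and two-input AND gates is enforced with one ancilla per AND gate, since $uv-2uw-2vw+3w$ is zero if $w=uv$ and positive otherwise \cite{rosenberg}. We also use the fact that $k$ records can be sorted by a network of $\mathcal O(k\log k)$ comparators \cite{aks}.

\subsection{Sign Vectors and Entropy}
\label{sec:tools}

A \emph{sign vector} is a nonzero $s\in\{0,\pm1\}^M$. We write $s^+$ and $s^-$ for the sets of its positive and negative coordinates, and $|s|$ for the size of its support. We write $s\preceq t$ if $s^+\subseteq t^+$ and $s^-\subseteq t^-$. The chains of this order form the barycentric subdivision of the boundary of the cross-polytope, which is a sphere of dimension $M-1$. Extending a map affinely over the chains gives the following form of the Borsuk--Ulam theorem \cite{matousek}.

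\begin{quote}
(BU) If $\phi$ maps the sign vectors to $\R^{M-1}$ and $\phi(-s)=-\phi(s)$, then there are a nonempty chain $s_1\prec\dots\prec s_k$ and weights $\lambda_i>0$ with $\sum_i\lambda_i\phi(s_i)=0$.
\end{quote}

We write $\Ent$ for Shannon entropy and $h_2$ for the binary entropy function. We let $\xi_S$ be uniformly distributed on $\bits^S$. McDiarmid's inequality \cite{mcdiarmid} states that if $D$ is a function of at most $N$ independent bits, and changing one bit changes $D$ by at most one, then $\Pr[D\le\mathbb ED-t]\le e^{-2t^2/N}$ for all $t\ge0$.

\section{The Cost of Reading One Bit}
\label{sec:reading}

Let $H(x,z)$ be a real quadratic polynomial in \emph{data bits} $x\in\bits^N$ and \emph{control bits} $z\in\bits^b$, where $b\ge1$. We call $H$ a \emph{reader} if it is nonnegative on all bit strings and has the following two properties.
\begin{itemize}
\item[(R1)] For every $x$, there is a $z$ with $H(x,z)=0$.
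\item[(R2)] For every $x$ and every $j$ with $x_j=0$, there is a $z$ such that $H(x,z)=0$ and $H(x',z)>0$ for all $x'$ with $x'_j=1$.
\end{itemize}
For example, $\sum_jx_jz_j$ is a reader with $b=N$. We show that every reader has $b=\Omega(N)$.

The plan is to find a string $x$ and sign vectors $u_i$, which we call moves, such that each $x+u_i$ is a bit string and
\begin{equation}
\label{eq:average}
H(x,z)=\sum_i\lambda_iH(x+u_i,z)\qquad\text{for all }z,
\end{equation}
with positive weights $\lambda_i$. Any $z$ that has zero energy at $x$ then has zero energy at every $x+u_i$. This contradicts (R2) if some move turns a bit on.

In Claims~\ref{claim:rectangles}--\ref{claim:isotropic}, we suppose that $H$ is a reader with
\begin{equation}
\label{eq:assumption}
1\le b\le2^{-36}N,
\end{equation}
and we set $\eta\equiv2^{-15}$. Using $x_j^2=x_j$, we write
\begin{equation}
\label{eq:form}
H(x,z)=x^\top Bx+\ell_0(x)+\sum_{k=1}^bz_k\ell_k(x)+g(z),
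\end{equation}
where $B$ is symmetric with zero diagonal and the $\ell_k$ are linear forms.

\subsection{Couplings Among the Data Bits}

By (R1), the zero sets of only $2^b$ nonnegative quadratics cover the cube. This forces the coupling between any two groups of data bits to be trivial on a large rectangle.

\begin{restatable}[Large Rectangles]{claim}{clRectangles}
\label{claim:rectangles}
For all disjoint $S,T\subseteq[N]$, there are $X\subseteq\bits^S$ and $W\subseteq\bits^T$ with $|X|\ge2^{|S|-\eta N}$ and $|W|\ge2^{|T|-\eta N}$ such that $(x-x')^\top B(w-w')=0$ for all $x,x'\in X$ and $w,w'\in W$.
\end{restatable}

Consequently, $B$ has low rank once we delete a few bits and adjust its diagonal.

\begin{restatable}[Low Rank]{claim}{clRank}
\label{claim:rank}
There are an integer $r\le2\eta N$, a set $I\subseteq[N]$ of size $N-2r$, and a symmetric $I\times I$ matrix $L$ of rank at most $r$ such that $L_{ij}=B_{ij}$ for all distinct $i,j\in I$.
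\end{restatable}

Let $E\equiv\R^I/\ker L$, and let $\pi:\R^I\to E$ be the quotient map. Then $\dim E\le r$, and $\langle\pi u,\pi v\rangle\equiv u^\top Lv$ is a nondegenerate, possibly indefinite, symmetric form on $E$. Orthogonality will always refer to this form. For subspaces of $E$, nondegeneracy gives $\dim V+\dim V^\perp=\dim E$, $V^{\perp\perp}=V$, and $(V\cap V')^\perp=V^\perp+V'^\perp$.

\subsection{Auxiliary Subspaces}

Low rank alone is not enough, because a single linear form with large coefficients can determine all of $x$. What we need for \eqref{eq:average} is a large supply of moves $u$ with $u^\top Lu=0$. To find them, we define, for $S\subseteq I$ and a subspace $V\subseteq E$,
\begin{equation}
f_S(V)\equiv\Ent(\pi\xi_S+V),\qquad F_S(V)\equiv f_S(V)+f_{I\setminus S}(V^\perp),
\end{equation}
where $\pi\xi_S+V$ is a random element of $E/V$. Each value of $f_S$ is the entropy of a partition of $\bits^S$, so $F_S$ takes finitely many values. Let $V_S$ be a minimizer of $F_S$ of least dimension. The rectangles show that the minimum is small.

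\begin{restatable}[Low Entropy]{claim}{clEntropy}
\label{claim:entropy}
For all $S\subseteq I$, $F_S(V_S)\le0.082N$.
\end{restatable}

The rectangles for different sets $S$ need not be related to each other. The reason for passing to the minimizers is that they are related, and exactly so.

\begin{restatable}[Monotonicity of $V_S$]{claim}{clMonotone}
\label{claim:monotone}
If $S\subseteq S'\subseteq I$, then $V_S\subseteq V_{S'}$. If $S,T\subseteq I$ are disjoint, then $V_S\perp V_T$.
\end{restatable}

A first application of (BU) now finds disjoint sets $S$ and $T$ that cover almost all of $I$ and have $V_S=V_T$. This common subspace is orthogonal to itself.

\begin{restatable}[An Isotropic Subspace]{claim}{clIsotropic}
\label{claim:isotropic}
There are a set $J\subseteq I$ with $|J|\ge N-3r$ and a subspace $V\subseteq E$ such that $V\perp V$ and $f_J(V)\le0.164N$.
\end{restatable}

\subsection{Balancing the Moves}

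Every move $u$ with $\pi u\in V$ satisfies $u^\top Lu=0$. It remains to choose such moves so that their linear effects cancel and they can all be applied to the same string. This is a second application of (BU), and it does not involve $H$.

\begin{restatable}[Balanced Moves]{claim}{clMoves}
\label{claim:moves}
Let $C$ be a linear map on $\R^M$ that takes at most $K$ values on $\bits^M$, and let $A:\R^M\to\R^\rho$ be linear, with $\rho\le M$. If $\binom M\rho K<2^{M-\rho-1}$, then there are a sign vector $s$, a nonempty family of sign vectors $u_i\preceq s$ in $\ker C$, and weights $\lambda_i>0$ with $\sum_i\lambda_i=1$ such that $\sum_i\lambda_iAu_i=0$.
\end{restatable}

\subsection{The Bound for Readers}

Claims~\ref{claim:isotropic} and \ref{claim:moves} together yield \eqref{eq:average}, and so refute \eqref{eq:assumption}.

\begin{restatable}[Necessity of Linearly Many Control Bits]{claim}{clReader}
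\label{claim:reader}
Every reader with $N$ data bits has more than $2^{-36}N$ control bits.
\end{restatable}

As an immediate example, consider the multiplexer constraint $o=x_j$, in which the address $j$ is given in binary. A quadratic penalty for it is a reader whose control bits are the address, the output $o$, and the ancillas. It therefore needs $\Omega(N)$ ancillas, which matches the usual circuit of size $\mathcal O(N)$.

\section{Ancilla Counts}
\label{sec:counts}

\subsection{Lower Bounds}

A penalty for acyclicity contains a reader. Its data bits are the arcs of a bipartite digraph, and a path of length two through one further vertex selects the arc to be read.

\begin{restatable}[Reduction from Reading]{claim}{clReduction}
\label{claim:reduction}
If $n\ge3$, $m\ge1$, and $p=\lfloor(n-1)/2\rfloor$, then $a(n,m)>2^{-36}p\min\{m,p\}-2p$.
\end{restatable}

This says nothing when $m$ is small. That range is covered by a simpler counting argument.

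\begin{restatable}[Counting Bound]{claim}{clCounting}
\label{claim:counting}
If $p=\lfloor n/3\rfloor$, $2\le m\le p/2$, and $\kappa=\lfloor\log(p/m)\rfloor$, then $a(n,m)\ge pm\kappa/\log(2m\kappa+1)$.
\end{restatable}

The proof evaluates the penalty only on digraphs of in-degree at most $m$, so it applies to $a(n)$ as well. Taking $m=\lfloor p/2\rfloor$ gives $a(n)\ge(1-o(1))\,n^2/(18\log n)$, which loses a logarithm but has a moderate constant.

\subsection{Upper Bounds}

When the parent sets are small, they can be extracted from the arc bits as short lists by means of linear equations. The lists can then be compared with a topological order written in binary.

\begin{restatable}[Sufficiency for Few Parents]{claim}{clSparse}
\label{claim:sparse}
For $1\le m\le n-1$, $a(n,m)\le nm(\log n)^{\mathcal O(1)}$ and $a(n,m)=\mathcal O(nm^2\log^2n)$.
\end{restatable}

With 3-body terms, one of $N$ bits can be selected by a row bit and a column bit in a $\sqrt N\times\sqrt N$ array, so Claim~\ref{claim:reader} has no cubic analogue. The saving carries over to acyclicity.

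\begin{restatable}[Sufficiency with 3-Body Terms]{claim}{clCubic}
\label{claim:cubic}
The class of all DAGs on $[n]$ has a cubic penalty with $\mathcal O(n^{7/4})$ ancillas.
\end{restatable}

\subsection{Overall Count}

Finally, we collect the bounds for quadratic penalties.

\begin{restatable}[Overall Count]{claim}{clOverall}
\label{claim:overall}
As $n\to\infty$, $a(n)=\Theta(n^2)$. Uniformly for $2\le m\le n-1$,
$\Omega(nm)\le a(n,m)\le nm(\log n)^{\mathcal O(1)}$.
For each fixed $m\ge2$,
$\Omega(n\log n/\log\log n)\le a(n,m)\le\mathcal O(n\log^2n)$.
\end{restatable}

\section{Conclusion}
\label{sec:conclusion}

We have shown that the order bits of \cite{ogorman} are optimal, up to a constant factor, among 2-local ways of enforcing acyclicity on the arc bits. The cost comes from having to read the arcs through 2-body terms. It falls polynomially if there are few arcs to read or if 3-body terms are allowed.

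The lower bounds concern diagonal Hamiltonians in which each arc has its own bit and all admissible DAGs have the same penalty energy. They do not address other encodings of digraphs or non-commuting gadgets. The results are also asymptotic. The constant $2^{-36}$ has not been optimized, and our constructions are not meant to compete with \eqref{eq:hcycle} at small $n$. We have not determined the leading constant of $a(n)$, the logarithmic factors in $a(n,m)$, or the best exponent for cubic penalties.

\appendix
\section*{Appendix}

\section{Proofs for Readers}

\clRectangles*
\begin{proof}
By (R1), there is a $z$ for which the set
\[
Z\equiv\{(x,w)\in\bits^S\times\bits^T: H(x+w,z)=0\}
\]
has at least $2^{|S|+|T|-b}$ elements. For this $z$, write
\begin{equation}
\label{eq:split}
Q(x,w)\equiv H(x+w,z)=\alpha(x)+\beta(w)+2x^\top Bw.
\end{equation}
Let $k\equiv2^{20}$ and $\theta\equiv2^{k(|S|-b)}$. Call $(x_1,\dots,x_k,w)$ a \emph{star} if $(x_i,w)\in Z$ for every $i$. By convexity, there are at least $2^{|T|}\theta$ stars.

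For $\mu\in\{0,\dots,k\}^S$, consider the stars with $\sum_ix_i=\mu$. Let $P_\mu$ be the set of tuples $(x_1,\dots,x_k)$ that occur in them, and let $W_\mu$ be the set of $w$ that occur in them. Then
\[
\sum_\mu|P_\mu||W_\mu|\ge2^{|T|}\theta,\qquad\sum_\mu|P_\mu|\le2^{k|S|}.
\]
The terms with $|P_\mu|\le\theta/(2(k+1)^N)$ contribute at most $2^{|T|}\theta/2$ to the first sum. Hence some $\mu$ has
\[
|P_\mu|>\frac{\theta}{2(k+1)^N}
\qquad\text{and}\qquad
|W_\mu|\ge\frac{2^{|T|}\theta}{2\cdot2^{k|S|}}=2^{|T|-kb-1}.
\]
Let $W\equiv W_\mu$, and let $X$ be the set of all entries of tuples in $P_\mu$, so that $|X|^k\ge|P_\mu|$. By \eqref{eq:assumption},
\[
|T|-\log|W|\le2^{21}b\le\eta N,\qquad
|S|-\log|X|\le b+\frac{1+21N}{2^{20}}\le\eta N.
\]

Now take $(x_1,\dots,x_k)\in P_\mu$ and $w'\in W$. They belong to stars $(x_1,\dots,x_k,w)$ and $(x'_1,\dots,x'_k,w')$ with $\sum_ix_i=\sum_ix'_i$. By \eqref{eq:split},
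\[
\sum_i\big[Q(x_i,w')+Q(x'_i,w)\big]=\sum_i\big[Q(x_i,w)+Q(x'_i,w')\big]=0.
\]
Since $Q\ge0$, each $Q(x_i,w')$ is zero. Thus $Q$ vanishes on $X\times W$, and for all $x,x'\in X$ and $w,w'\in W$,
\[
2(x-x')^\top B(w-w')=Q(x,w)-Q(x',w)-Q(x,w')+Q(x',w')=0.\qedhere
\]
\end{proof}

\clRank*
\begin{proof}
Let $r$ be the largest order of a nonsingular submatrix $B[S,T]$ with $S\cap T=\emptyset$. If there is none, then $B=0$, and we take $r=0$, $I=[N]$, and $L=0$.

Otherwise, take $X$ and $W$ from Claim~\ref{claim:rectangles} for this $S$ and $T$. An affine space of dimension $\delta$ contains at most $2^\delta$ bit strings, because some $\delta$ coordinates determine its points. So $X-X$ and $W-W$ each span a space of dimension at least $r-\eta N$. These spaces are orthogonal under the nonsingular pairing $B[S,T]$, so their dimensions sum to at most $r$. This gives $r\le2\eta N$.

Set $I\equiv[N]\setminus(S\cup T)$ and $L\equiv B[I,T]\,B[S,T]^{-1}B[S,I]$, which has rank at most $r$. For distinct $i,j\in I$, the matrix $B[S\cup\{i\},T\cup\{j\}]$ is singular by the choice of $r$. Its Schur complement $B_{ij}-L_{ij}$ is therefore zero. In particular, $L$ is symmetric.
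\end{proof}

\clEntropy*
\begin{proof}
Take $X$ and $W$ from Claim~\ref{claim:rectangles} for $S$ and $I\setminus S$, and let $V$ be the span of $\pi(X-X)$. Since $L$ and $B$ agree off the diagonal, $\pi(W-W)\subseteq V^\perp$.

Let $\zeta$ be $\xi_S$ minus a point of $X$ nearest to it in Hamming distance, and let $D$ be that distance. By McDiarmid's inequality,
\[
2^{-\eta N}\le\Pr[D=0]\le e^{-2(\mathbb ED)^2/N},
\]
so $\mathbb ED\le N\sqrt{\eta/2}=N/256$. The probabilities $p_j\equiv\Pr[\zeta_j\ne0]$, for $j\in[N]$, thus have mean at most $1/256$. All of $\pi X$ lies in one coset of $V$, so $\zeta$ determines $\pi\xi_S+V$. The function $h_2(p)+p$ is concave, and it increases on $[0,1/2]$. Hence
\[
f_S(V)\le\Ent(\zeta)\le\sum_j\big(h_2(p_j)+p_j\big)\le N\left(h_2\left(\tfrac1{256}\right)+\tfrac1{256}\right)\le0.041N.
\]
The same argument with $W$ gives $f_{I\setminus S}(V^\perp)\le0.041N$. Therefore $F_S(V_S)\le F_S(V)\le0.082N$.
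\end{proof}

\clMonotone*
\begin{proof}
We first show that, for $S\subseteq S'$ and all subspaces $V$ and $V'$,
\begin{equation}
\label{eq:cross}
f_S(V\cap V')+f_{S'}(V+V')\le f_S(V)+f_{S'}(V').
\end{equation}
Write $\xi_{S'}=\xi_S+\xi_{S'\setminus S}$ with independent summands. For a subspace $U$, put $Y_U\equiv\pi\xi_S+U$ and $Y'_U\equiv\pi\xi_{S'}+U$. The variable $Y_{V\cap V'}$ carries the same information as the pair $(Y_V,Y_{V'})$, and each of $Y_V$ and $Y_{V'}$ determines $Y_{V+V'}$. Therefore
\begin{align*}
f_S(V\cap V')-f_S(V)&=\Ent(Y_{V'}\mid Y_V)\\
&\le\Ent(Y_{V'}\mid Y_{V+V'})\\
&=\Ent(Y'_{V'}\mid Y'_{V+V'},\,\xi_{S'\setminus S})\\
&\le\Ent(Y'_{V'}\mid Y'_{V+V'})\\
&=f_{S'}(V')-f_{S'}(V+V'),
\end{align*}
which is \eqref{eq:cross}. Applying \eqref{eq:cross} to the sets $I\setminus S'\subseteq I\setminus S$ and the subspaces $V'^\perp$ and $V^\perp$ gives
\[
f_{I\setminus S'}\big((V+V')^\perp\big)+f_{I\setminus S}\big((V\cap V')^\perp\big)\le f_{I\setminus S'}(V'^\perp)+f_{I\setminus S}(V^\perp).
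\]
The sum of the two inequalities is
\begin{equation}
\label{eq:submodular}
F_S(V\cap V')+F_{S'}(V+V')\le F_S(V)+F_{S'}(V').
\end{equation}

Take $V=V_S$, and let $V'$ be any minimizer of $F_{S'}$. By \eqref{eq:submodular}, $V_S\cap V'$ minimizes $F_S$. Since $V_S$ has least dimension among the minimizers, $V_S\subseteq V'$. Choosing $V'=V_{S'}$ proves the first statement.

For the second, note that $F_{I\setminus T}(U^\perp)=F_T(U)$ for every $U$, so $V_T^\perp$ minimizes $F_{I\setminus T}$. Choosing $S'=I\setminus T$ and $V'=V_T^\perp$ gives $V_S\subseteq V_T^\perp$.
\end{proof}

\clIsotropic*
\begin{proof}
Call a sign vector $s$ on $I$ \emph{tied} if $V_{s^+}=V_{s^-}$. We show that some tied $s$ has $|s|\ge|I|-r$.

Suppose otherwise. Fix a total order on the finitely many subspaces $V_S$, and give each sign vector a level and a sign as follows.
\begin{itemize}
\item If $s$ is not tied, its level is $\dim V_{s^+}+\dim V_{s^-}$, and its sign is positive exactly when $V_{s^+}$ precedes $V_{s^-}$. The level lies in $[r]$, since the two subspaces are distinct and orthogonal.
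\item If $s$ is tied, its level is $r+|s|$, and its sign is that of its first nonzero coordinate. By assumption, the level lies between $r+1$ and $|I|-1$.
\end{itemize}
Let $\phi(s)\in\R^{|I|-1}$ be the sign times the unit vector indexed by the level. Then $\phi(-s)=-\phi(s)$. By (BU), a positive combination of the values of $\phi$ along some chain vanishes, so there are $s\prec t$ with equal levels and opposite signs.

If their level exceeds $r$, then $|s|=|t|$, which is impossible. If it is at most $r$, then Claim~\ref{claim:monotone} gives $V_{s^+}\subseteq V_{t^+}$ and $V_{s^-}\subseteq V_{t^-}$. Equality of the levels makes both inclusions equalities, and then the signs agree. This is again a contradiction.

So let $s$ be tied with $|s|\ge|I|-r=N-3r$. Put $J\equiv s^+\cup s^-$ and $V\equiv V_{s^+}=V_{s^-}$. By Claim~\ref{claim:monotone}, $V\perp V$. By subadditivity of entropy and Claim~\ref{claim:entropy},
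\[
f_J(V)\le f_{s^+}(V)+f_{s^-}(V)\le F_{s^+}(V_{s^+})+F_{s^-}(V_{s^-})\le0.164N.\qedhere
\]
\end{proof}

\clMoves*
\begin{proof}
Call a sign vector $s$ \emph{good} if some sign vector $u\preceq s$ lies in $\ker C$, and \emph{bad} otherwise. Both classes are closed under negation, and every sign vector below a bad one is bad. For each good $s$, choose such a $u(s)$, in such a way that $u(-s)=-u(s)$. Let $q\equiv M-\rho$; the hypothesis implies $q\ge2$.

First, we count the bad vectors. If $s\ne s'$ have the same support and the indicator vectors $x,x'$ of $s^+,s'^+$ satisfy $Cx=Cx'$, then $x-x'\preceq s$ shows that $s$ is good. So at most $K$ bad vectors have any given support, and at most $\binom MqK<2^{q-1}$ bad vectors have $|s|=q$.

Second, we find a $(q-1)\times M$ matrix $R$ such that no nonzero vector in $\ker R$ has a bad sign pattern. Let $R$ have independent standard Gaussian entries. Almost surely, every $q-1$ of its columns are linearly independent. Each set of $q$ coordinates is then the exact support of one kernel vector, up to scaling. The distribution of $R$ is invariant under negating columns, so a given $s$ with $|s|=q$ is the sign pattern of a kernel vector with probability $2^{1-q}$. By the union bound, we can fix an $R$ with the independence property for which no bad $s$ with $|s|=q$ is such a pattern.

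Suppose that some nonzero $v\in\ker R$ had a bad sign pattern $s$. Then $0$ would lie in the convex hull of the signed columns $s_jR_j\in\R^{q-1}$, for $j$ in the support of $s$. By Carath\'eodory's theorem it would be a positive combination of at most $q$ of them, and by independence of exactly $q$. This would give a kernel vector with a sign pattern $s'\preceq s$ of size $q$. But $s'$ is bad, contrary to the choice of $R$.

Third, we define an odd map into $\R^\rho\oplus\R^{q-1}=\R^{M-1}$ by
\[
\phi(s)\equiv\begin{cases}(Au(s),0),&s\text{ good},\\(0,Rs),&s\text{ bad}.\end{cases}
\]
By (BU), $\sum_i\lambda_i\phi(s_i)=0$ for some chain $s_1\prec\dots\prec s_k$ and positive weights. If every $s_i$ were bad, then $\sum_i\lambda_is_i$ would lie in $\ker R$ and have the bad sign pattern $s_k$. So some $s_i$ are good, and the first component of the equation says that $\sum_{s_i\text{ good}}\lambda_iAu(s_i)=0$. Each of these moves satisfies $u(s_i)\preceq s_k$. Normalizing their weights completes the proof.
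\end{proof}

\clReader*
\begin{proof}
Suppose that \eqref{eq:assumption} holds. Take $J$ and $V$ from Claim~\ref{claim:isotropic}, and let $M\equiv|J|$. Then $M\ge(1-6\eta)N\ge0.999N$, and $N\ge2^{36}$. For $x\in\bits^J$, Equation~\eqref{eq:form} and Claim~\ref{claim:rank} give
\begin{equation}
\label{eq:formL}
H(x,z)=x^\top Lx+\ell'_0(x)+\sum_{k=1}^bz_k\ell_k(x)+g(z),
\end{equation}
where $\ell_0'(x)\equiv\ell_0(x)-\sum_{j\in J}L_{jj}x_j$. Define linear maps on $\R^J$ by
\[
Cu\equiv\pi u+V\in E/V,\qquad Au\equiv\big(\pi u,\ell_0'(u),\ell_1(u),\dots,\ell_b(u)\big).
\]
The target of $A$ has dimension $\rho\le r+b+1\le M/1000$.

We check the hypothesis of Claim~\ref{claim:moves}. Since $\Ent(C\xi_J)\le0.164N$, some fiber $X\subseteq\bits^J$ of $C$ has $|X|\ge2^{M-0.164N}$. Let $X'\subseteq\bits^J$ contain one point from each of the $K$ nonempty fibers. The map $(x,x')\mapsto x+x'$ from $X\times X'$ to $\{0,1,2\}^J$ is injective, because $C(x+x')$ determines $Cx'$ and hence $x'$. So $K|X|\le3^M$, and
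\[
\log K\le M\log\tfrac32+0.164N\le0.75M.
\]
Also $\log\binom M\rho\le h_2(0.001)M\le0.012M$. The sum of these two bounds is less than $M-\rho-1$, as required.

Take $s$, $u_i$, and $\lambda_i$ from Claim~\ref{claim:moves}. Negating $s$ and all of the $u_i$ if necessary, we may assume that some coordinate $j$ of $u_1$ equals $+1$. Let $x$ be the indicator vector of $s^-$. Since $u_i\preceq s$, each $x+u_i$ lies in $\bits^J$, and $x_j=0$.

Because $\pi u_i\in V$ and $V\perp V$, we have $u_i^\top Lu_i=0$. The vector $\bar u\equiv\sum_i\lambda_iu_i$ satisfies $A\bar u=0$, and in particular $L\bar u=0$. By \eqref{eq:formL}, for every $z$,
\[
\sum_i\lambda_iH(x+u_i,z)-H(x,z)
=\sum_i\lambda_iu_i^\top Lu_i+2x^\top L\bar u+\ell'_0(\bar u)+\sum_kz_k\ell_k(\bar u)=0.
\]
Now let $z$ be given by (R2) for $x$ and $j$. Then $H(x,z)=0$, $H(x+u_1,z)>0$, and the other $H(x+u_i,z)$ are nonnegative. So the left-hand side is positive, which is a contradiction.
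\end{proof}

\section{Proofs of the Ancilla Counts}

\clReduction*
\begin{proof}
Consider a quadratic penalty with $a$ ancillas. Choose distinct vertices $u_1,\dots,u_p$, $v_1,\dots,v_p$, and $o$. Take as data bits the $N=p\min\{m,p\}$ arcs $u_i\to v_j$ with $i\le\min\{m,p\}$. Take as control bits the ancillas and the $2p$ arcs $v_j\to o$ and $o\to u_i$. Set all other arc bits to zero.

If no arc at $o$ is present, then every choice of the data bits gives a DAG of in-degree at most $m$, so (R1) holds. If the arcs present at $o$ are exactly $v_j\to o\to u_i$, then the in-degrees are still at most $m$, and there is a cycle if and only if $u_i\to v_j$ is present. So (R2) holds. By Claim~\ref{claim:reader}, $a+2p>2^{-36}N$.
\end{proof}

\clCounting*
\begin{proof}
Consider a quadratic penalty $H$ with $a$ ancillas. Choose distinct vertices $v_1,\dots,v_p$ and $o_1,\dots,o_p$, together with $m$ further disjoint sets of vertices $U_1,\dots,U_m$, each identified with $\bits^\kappa$. This is possible because $m2^\kappa\le p$. Let $x$ denote the arc bits from the sets $U_t$ to the vertices $v_i$, and let $z$ denote all other bits, including the ancillas. We consider the $2^{pm\kappa}$ values of $x$ in which each $v_i$ has exactly one parent in each $U_t$.

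For $\tau=(t,k,\beta)\in[m]\times[\kappa]\times\bits$, let $U_\tau$ be the set of vertices in $U_t$ whose $k$-th bit is $\beta$. Let $c(x,\tau)$ consist of
\begin{itemize}
\item the path $o_1\to\dots\to o_p$,
\item the arcs from $o_p$ to every vertex of $U_\tau$, and
\item the arc $v_i\to o_i$ for each $v_i$ that has no parent in $U_\tau$ under $x$.
\end{itemize}
The digraph formed by $x'$ and $c(x,\tau)$ has in-degree at most $m$. It has a cycle if and only if some $v_i$ has a parent in $U_\tau$ under $x'$ but not under $x$. In particular, it is acyclic when $x'=x$, so we can extend $c(x,\tau)$ by ancilla values to a string $z(x,\tau)$ with $H(x,z(x,\tau))=0$.

The arc part of the vector $\sum_\tau z(x,\tau)$ does not depend on $x$, since each arc $v_i\to o_i$ is present for exactly half of the $2m\kappa$ values of $\tau$. Its ancilla part takes at most $(2m\kappa+1)^a$ values. If this is less than $2^{pm\kappa}$, then some $x\ne x'$ have the same sum. The terms of $H$ that involve both $x$ and $z$ are bilinear, so
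\[
\sum_\tau\big[H(x',z(x,\tau))+H(x,z(x',\tau))\big]=\sum_\tau\big[H(x,z(x,\tau))+H(x',z(x',\tau))\big]=0.
\]
But some $v_i$ has different parents in some $U_t$ under $x$ and $x'$, and some $U_\tau\subseteq U_t$ contains the latter parent and not the former. For this $\tau$, $H(x',z(x,\tau))>0$, which is a contradiction.
\end{proof}

\clSparse*
\begin{proof}
Fix a prime $P$ with $n<P\le2n$. For each vertex $i$, the ancillas hold, in binary, a height $h_i\in[n]$ and a list $w_{i1},\dots,w_{im}\in\{0,\dots,n\}$. Let $h_0\equiv0$. We use a circuit that checks these ranges and performs two further tasks.

First, it computes $\sigma_{it}\equiv\big(\sum_kw_{ik}^t\big)\bmod P$ for all $i\in[n]$ and $t\in[m]$. Done directly, this takes $\mathcal O(m^2)$ operations modulo $P$ per vertex, each of $\mathcal O(\log^2n)$ gates. Alternatively, $\sigma_{it}$ is the coefficient of $\omega^t$ in $\sum_k(1-w_{ik}\omega)^{-1}$. Adding these fractions along a balanced tree and inverting the denominator as a power series takes $\mathcal O(m\log^3(2m))$ ring operations with fast polynomial multiplication \cite[Chapters 8--10]{vzgg}.

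Second, it checks that $h_{w_{ik}}<h_i$ for all $i$ and $k$. To do so, it sorts the $n+1$ records $(j,0,h_j)$ together with the $nm$ records $(w_{ik},1,h_i)$ by their first two fields. It then scans the result, carrying along the height in the latest record of the first kind and comparing it with the height in each record of the second kind. This takes $\mathcal O(nm\log^2n)$ gates.

As in Section~\ref{sec:penalties}, we enforce the gates, the acceptance of the circuit, and the linear equations
\begin{equation}
\label{eq:powersums}
\sum_{j\ne i}d_{ji}+y_i=m,\qquad\sum_{j\ne i}(j^t\bmod P)\,d_{ji}=\sigma_{it}+Pq_{it}\qquad(i\in[n],\ t\in[m]).
\end{equation}
Here $y_i$ and $q_{it}$ are nonnegative integers, each written with $\lceil\log(m+1)\rceil$ ancillas. The first equation is the parent limit of \cite{ogorman}. The two ways of computing $\sigma_{it}$ give the two stated counts.

If $G(d)$ is a DAG of in-degree at most $m$, take the heights from a topological order and let each list consist of the parents of its vertex, padded with zeros. All constraints can then be met.

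Conversely, suppose that all constraints are met. By \eqref{eq:powersums}, vertex $i$ has at most $m$ parents, and its parent set, padded with zeros to length $m$, has the same first $m$ power sums modulo $P$ as its list. Since $m<P$, Newton's identities show that the two multisets are the roots of the same polynomial modulo $P$. Since $n<P$, they are equal. Thus the heights increase along every arc, and $G(d)$ is acyclic.
\end{proof}

\clCubic*
\begin{proof}
Let $k\equiv\lceil n^{1/4}\rceil$, and name each vertex $i$ by a distinct pair $(i',i'')$ of integers in $[\lceil\sqrt n\rceil]$. The ancillas hold a height of $\lceil\log n\rceil$ bits for each vertex. A circuit sorts the vertices by height, breaking ties by name; every order of the vertices can arise in this way. It appends to the record of each vertex $j$ its position $p_j\in\{0,\dots,n-1\}$, its block $c_j\equiv\lfloor p_j/k\rfloor$, and the names of the next $k$ vertices, where these exist. It then sorts the records back by name. So far it has $\mathcal O(nk\log^2n)$ gates.

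For each vertex $j$, the circuit next computes the following bits.
\begin{itemize}
\item For each block number $t$, the indicators $e_{jt}$ of $c_j=t$ and $g_{jt}$ of $c_j>t$.
\item For each $l\in[k]$, the one-hot encodings $\alpha_{jl}$ and $\beta_{jl}$ of the two halves of the name at position $p_j+l$. Both are zero if there is no such position.
\end{itemize}
This takes $\mathcal O(n/k+k\sqrt n)=\mathcal O(n^{3/4})$ gates per vertex. To the quadratic penalty for the circuit, we add the nonnegative cubic
\[
\sum_{i\ne j}d_{ij}\Big(\sum_tg_{it}e_{jt}+\sum_{l=1}^k\alpha_{jl}(i')\,\beta_{jl}(i'')\Big).
\]
When the gates are satisfied, the factor in parentheses is positive if and only if $c_i>c_j$ or $p_j<p_i\le p_j+k$, which is equivalent to $p_i>p_j$. Thus the total can be made zero if and only if $G(d)$ has a topological order.
\end{proof}

\clOverall*
\begin{proof}
Claim~\ref{claim:reduction} with $m=n-1$, together with \eqref{eq:hcycle}, gives
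\[
(2^{-38}-o(1))\,n^2\le a(n)\le\binom n2.
\]
The upper bounds on $a(n,m)$ are Claim~\ref{claim:sparse}. For each fixed $m\ge2$, Claim~\ref{claim:counting} gives $a(n,m)=\Omega(n\log n/\log\log n)$. This also proves the uniform bound $\Omega(nm)$ for the finitely many $m<2^{40}$. For $m\ge2^{40}$, we have $\min\{m,p\}\ge m/4$ in Claim~\ref{claim:reduction}, and so $a(n,m)>2^{-38}pm-2p\ge2^{-39}pm$.
\end{proof}

\end{document}
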